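# Calibration-Free Uncertainty Quantification for Optimally Trained Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiasing turns a learned reconstruction into the center of a confidence region. Its error is a Gaussian term plus a remainder, and Hoppe et al. (2024) showed how to bound the remainder using ground truth data. We ask what becomes of the remainder when the network is trained to optimality, and we answer this for general data distributions and right-unitarily invariant measurement matrices. The network's own residual determines a scalar correction in closed form. With this correction the error is approximately Gaussian at every pixel, with a finite-sample rate and at every noise level. The resulting confidence regions need no calibration data, keep their level on the support and under small anomalies absent from the training distribution, and have asymptotically minimal area among all regions with the latter property. The remainder does not vanish in general. It is asymptotically Gaussian, but its variance must be *subtracted* from that of the Gaussian term.

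## 1 Introduction

Learned methods now give excellent reconstructions in high-dimensional inverse problems, but attaching error bars to them remains difficult. One route starts from the debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). A gradient step on the data fit produces an estimator whose error splits into a **Gaussian term** $W$ and a **remainder** $R$. The classical theory gives conditions under which $R$ is negligible.

Hoppe et al. (2024) observed that $R$ is often comparable to $W$. They draw the ground truth from an unknown distribution $\mathbb Q$, estimate the size of $R$ from samples, and enlarge the confidence regions accordingly. Their distribution-free regions are valid for any estimator but conservative, with reported hit rates close to one. They also find empirically that $R$ looks Gaussian, and obtain smaller regions by adding its variance to that of $W$. In their sparse regression experiments these smaller regions overcover on average and undercover on the support.

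Their framework singles out one estimator, the minimizer of the population squared loss under $\mathbb Q$. It is the target of least-squares training, whatever the architecture. **What is the remainder of this optimally trained network, and what are the right confidence regions for it?** Existing debiasing theory does not apply. This estimator need not solve a convex program and has no uniform Lipschitz bound, and its pixels may depend on each other arbitrarily. Nevertheless, the answer has the same form for every $\mathbb Q$.

**Theorem 1 (Informal Version).** *Let $b=Ax+\varepsilon$, where $x\sim\mathbb Q$, the noise is $\mathcal{CN}(0,\sigma^2I)$, and $A\in\mathbb C^{m\times N}$ is right-unitarily invariant. Let $\hat x$ be the output of the optimally trained network, and put*
$$\hat\varepsilon=b-A\hat x,\qquad \mu=m\,\frac{(N-m)\sigma^2+\|\hat\varepsilon\|^2}{\|A^*\hat\varepsilon\|^2},\qquad \hat x^u=\hat x+\frac{\mu}{m}A^*\hat\varepsilon. \tag{1}$$
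*Then $\hat x^u_j-x_j$ is approximately $\mathcal{CN}(0,\mu\sigma^2/m)$ at every pixel, even conditionally on a typical $x$. Moreover, asymptotically,*
$$\operatorname{Var}(W_j+R_j)=\operatorname{Var}(W_j)-\operatorname{Var}(R_j).$$

**Contributions.**

1. We prove a **finite-sample normal approximation at every pixel** (Theorem 2). The only condition on $\mathbb Q$ is a moment bound on $\|x\|$.
2. We show that the confidence regions have **minimax optimal area, including the constant** (Theorem 3). The competitors may use any estimator and any amount of calibration data.
3. We determine the **joint limit law of $W$ and $R$** (Theorem 4), and show that the hit rates carry over to **any network with vanishing excess risk** (Theorem 5).

## 2 Background and Problem Formulation

We observe $b=Ax^0+\varepsilon$, where $A\in\mathbb C^{m\times N}$, $3\le m\le N$, and $\varepsilon\sim\mathcal{CN}(0,\sigma^2I)$ with known $\sigma$. Write $\hat\Sigma=A^*A/m$. Given an estimator $\hat x$ and a correction matrix $M$, the debiased estimator $\hat x^u=\hat x+\frac1mMA^*(b-A\hat x)$ satisfies
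$$\hat x^u-x^0=\underbrace{MA^*\varepsilon/m}_{W}+\underbrace{(M\hat\Sigma-I)(x^0-\hat x)}_{R}. \tag{2}$$
Unmarked norms are Euclidean or operator norms. We make two assumptions.

**(A1)** $A=A_0U$, where $U$ is Haar distributed on the unitary group and $A_0$ is deterministic, with $\|A_0\|_F^2=mN$ and $\|A_0\|^2\le KN$.

**(A2)** $x^0=x+u(x)$. Here $x\sim\mathbb Q$ satisfies $(\mathbb E\|x\|^t)^{1/t}\le\sqrt t\,\rho\sigma$ for all $t\ge1$, with $\rho\geq 1$, and $u$ is measurable with $\|u\|\le\beta\sigma/\sqrt m$.

The variables $x,U,\varepsilon$ are independent. Assumption (A1) covers uniformly random matrices with orthogonal rows, and Gaussian matrices after conditioning (Appendix A). The parameter $\rho$ bounds the inverse relative noise level. The vector $u$ is an *anomaly* that the network has not seen in training, and $u=0$ is the in-distribution case.

The *optimally trained network* minimizes $\mathbb E\|\hat X(Ax+\varepsilon)-x\|^2$ for the given $A$. Its output is the posterior mean
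$$\hat x=\frac{\int x'\,e^{-\|b-Ax'\|^2/\sigma^2}\,\mathbb Q(dx')}{\int e^{-\|b-Ax'\|^2/\sigma^2}\,\mathbb Q(dx')}. \tag{3}$$
We take $M=\mu I$ with $\mu$ from (1), setting $\mu=1$ if $A^*\hat\varepsilon=0$.

Limits refer to the *large-system regime*, in which $m\to\infty$, the parameters $K$ and $\rho$ are fixed, and $\log N=m^{o(1)}$. Otherwise $\mathbb Q$, $\sigma$ and $A_0$ may vary freely with $m$.

**Related Works.** *Debiased estimators.* Scalar corrections are well established for convex estimators. For Gaussian designs, Bellec and Zhang (2023) derive a degrees-of-freedom correction by integrating by parts in the design, a strategy we adapt. Bellec and Tan (2024) treat iterative algorithms. For rotationally invariant designs, Takahashi and Kabashima (2018) predicted the correction for the LASSO. Li and Sur (2023) proved asymptotic normality for separable convex penalties, for the empirical distribution and, under exchangeability, for single coordinates. Chen et al. (2025) debias posteriors that contract around the truth. Minimax rates for interval length in sparse models are due to Cai and Guo (2017).

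*Bayes-optimal estimation.* Statistical physics predicts that the posterior decouples into scalar Gaussian channels (Guo and Verdú, 2005; Tulino et al., 2013). Our $\hat x^u$ plays the role of the cavity mean of Opper and Winther (2005). For i.i.d. priors and Gaussian designs, the predicted risk was established by Reeves and Pfister (2016) and Barbier et al. (2016), and the latter also relate it to the error in measurement space. Reeves (2017) postulates formulas for general priors and invariant designs.

The closest rigorous results known to us are those of Li et al. (2022), for invariant designs with i.i.d. priors under a high-temperature condition, and of Sáenz and Sur (2026), for Gaussian designs with strongly log-concave product priors. We need no product structure, log-concavity or temperature condition, although we do not compute the limiting risk. Gaussian errors are also known for message passing iterates with non-separable Lipschitz denoisers (Fletcher et al., 2018; Berthier et al., 2020), which need not approach (3).

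*Concentration and normal approximation.* Concentration of overlaps between posterior samples is usually proved after perturbing the model (Barbier, 2019) or at differentiability points of the free energy (Chen and Issa, 2025). We need it only conditionally on the data. Lemma 1 provides this at every noise level, using the second-order Stein formula (Bellec and Zhang, 2021). We also use the generator form of Stein's method (Götze, 1991) and infinitesimal rotations, as in Chatterjee and Meckes (2008).

## 3 Residual-Driven Confidence Intervals

The construction needs one evaluation of the network and one multiplication each by $A$ and $A^*$. It uses no Jacobian, eigenvalues or ground truth.

> **Algorithm 1: Confidence Regions from the Residual**
>
> **Input:** network $\hat X$, matrix $A$, measurement $b$, noise level $\sigma$, level $\alpha\in(0,1)$.
>
> 1. Compute $\hat x=\hat X(b)$, and then $\hat\varepsilon$, $\mu$ and $\hat x^u$ from (1).
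> 2. Set $r(\alpha)=\sigma\sqrt{\mu\log(1/\alpha)/m}$.
>
> **Output:** $C_j(\alpha)=\{z\in\mathbb C:|z-\hat x^u_j|\le r(\alpha)\}$ for $j=1,\dots,N$.

Define the standardized errors, and the hit rate on a set $S$ of pixels, by
$$T_j=\frac{\hat x^u_j-x^0_j}{\sigma\sqrt{\mu/m}},\qquad h_S(\alpha)=\frac1{|S|}\sum_{j\in S}\mathbf 1\{x^0_j\in C_j(\alpha)\}.$$

**Theorem 2.** *Assume (A1) and (A2), and let $\hat x$ be given by (3). There is an absolute constant $C$ such that the following hold with $\Lambda=(2K\rho e^{\beta^2}\log N)^C$.*

*(a) Let $J=J(x)$ be any measurable choice of $k$ distinct pixels. Let $F(x,z)\in[-1,1]$ be measurable and $1$-Lipschitz in $z\in\mathbb C^k$. With an independent $Z\sim\mathcal{CN}(0,I_k)$,*
$$|\mathbb EF(x,T_J)-\mathbb EF(x,Z)|\le k^C\Lambda\, m^{-1/4}.$$

*(b) For every $\alpha\in(0,1)$,*
$$\mathbb E\max_{j\le N}\Big|\mathbb P\big(x^0_j\in C_j(\alpha)\mid x\big)-(1-\alpha)\Big|\le\Lambda\, m^{-1/8}.$$

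*(c) For every $\alpha\in(0,1)$ and every measurable nonempty $S=S(x)$,*
$$\mathbb E\big(h_S(\alpha)-(1-\alpha)\big)^2\le\Lambda\, m^{-1/8}+\mathbb E|S|^{-1}.$$

Part (b) says that a typical image has no badly covered pixel. Part (c) concerns a single matrix, image and noise realization, and $S$ may be the support. No noise level is excluded, so the theorem also holds at phase transitions, where $\mu$ need not concentrate.

Smaller regions exist if one asks only for coverage under $\mathbb Q$. If $\mathbb Q$ is a point mass, for example, radius zero suffices, and every anomaly is then missed. Once small anomalies must be covered, Algorithm 1 is optimal.

**Theorem 3.** *In the large-system regime, fix $\alpha$ and a pixel $j$, and let $\beta\to\infty$ with $\beta^2=o(\log m)$. Let $\mathbb P_\zeta$ denote the model with $u=\zeta\sigma e_j/\sqrt m$. Then $\mathbb P_\zeta(x_j^0\in C_j(\alpha))\to1-\alpha$ uniformly in $|\zeta|\le\beta$.*

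*Let $\tilde C\subset\mathbb C$ be any measurable region computed from $A$, $b$, $\mathbb Q$ and independent auxiliary data. Then*
$$\liminf_{m}\inf_{|\zeta|\le\beta}\mathbb P_\zeta(x^0_j\in\tilde C)\ge1-\alpha\quad\Longrightarrow\quad\liminf_m\sup_{|\zeta|\le\beta}\mathbb E_\zeta\frac{\operatorname{area}(\tilde C)}{\operatorname{area}(C_j(\alpha))}\ge1 .$$

The proofs are in Appendix B, and Appendix A discusses the assumptions.

## 4 The Gaussian Remainder

Hoppe et al. (2024) support their Gaussian model for $R$ with histograms of single realizations. For the optimally trained network we can identify the limit of these histograms.

**Theorem 4.** *In the large-system regime with $u=0$, let $W$ and $R$ be given by (2) with $M=\mu I$. Then $(1-\mu)_+\to0$ in probability. For every bounded continuous $F:\mathbb C^2\to\mathbb R$,*
$$\frac1N\sum_{j=1}^NF\Big(\tfrac{\sqrt m}{\sigma}(W_j+R_j),\ \tfrac{\sqrt m}{\sigma}R_j\Big)-\mathbb E_{Z,Z'}F\Big(\sqrt\mu\,Z,\ \sqrt{(\mu^2-\mu)_+}\,Z'\Big)\longrightarrow0$$
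*in probability, where $Z,Z'$ are independent $\mathcal{CN}(0,1)$ variables.*

Thus the remainder is asymptotically Gaussian and independent of the *total error*. It cancels part of $W$. The Gaussian adjustment in Theorem 3 of Hoppe et al. (2024) adds the two covariances, which treats $W$ and $R$ as uncorrelated. For our estimator and correction, the three resulting radii are as follows.

| Treatment of $R$ | Variance in units of $\sigma^2/m$ | Radius relative to $r(\alpha)$ |
|---|---|---|
| Neglected | $\mu^2$ | $\sqrt\mu$ |
| Variance added | $2\mu^2-\mu$ | $\sqrt{2\mu-1}$ |
| Variance subtracted (asymptotically exact) | $\mu$ | $1$ |

## 5 UQ for Trained Networks

A real network only approximates (3). For hit rates, closeness in test loss is enough, with no condition on architecture or stability.

**Theorem 5.** *In the large-system regime, let $u=0$ and $N=O(m)$. Let $\tilde x$ be computed from $A$, $b$ and independent training signals and noise, and suppose that*
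$$\mathbb E\|\tilde x-x\|^2\le\mathbb E\|\hat x-x\|^2+o(\sigma^2).$$
*Run Algorithm 1 with $\tilde x$ in place of $\hat x$. If $|S(x)|\ge cN$ for a fixed $c>0$, then the hit rate on $S(x)$ tends to $1-\alpha$ in probability.*

For scale, the estimator $\tilde x=0$ has risk $O(\sigma^2)$ in this regime.

## 6 Final Remarks

Optimal training does not remove the remainder, but it gives it a law that depends on one observable number. This yields asymptotically exact confidence regions of optimal size for general data distributions.

The results have limits. The bounds are polynomial in $K$ and $\rho$, but we have not optimized them, they are not numerically informative at practical sizes, and we report no experiments. Theorems 3 to 5 are asymptotic. Vanishing excess risk may be computationally out of reach for some $\mathbb Q$, and far from optimality the calibration of Hoppe et al. (2024) remains applicable. Finally, Theorem 2 is false for plain subsampled Fourier matrices (Appendix A). Identifying the image distributions for which it survives there is the natural next step towards MRI.

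## A Further Discussion of Main Result

**Length of radius.** If $AA^*=NI$, then
$$\mu=\frac mN+\Big(1-\frac mN\Big)\frac{m\sigma^2}{\|\hat\varepsilon\|^2}.$$
A *smaller* residual therefore gives a *larger* radius: the network fits the noise to the extent that $\mathbb Q$ fails to distinguish it from signal. For $\mathbb Q=\mathcal{CN}(0,\rho^2\sigma^2I/N)$ one has $\hat\varepsilon=b/(1+\rho^2)$ and $\mu=1+\rho^2(1-m/N)+o_{\mathbb P}(1)$. So the remainder in Theorem 4 need not vanish.

**The choice $M=I$.** The estimator $\hat x+A^*\hat\varepsilon/m$ equals $(1-1/\mu)\hat x+\hat x^u/\mu$. It retains the fraction $1-1/\mu$ of the network's error, including any shrinkage on the support.

**Gaussian matrices.** A matrix with i.i.d. $\mathcal{CN}(0,1)$ entries has the form $A_0U$ conditionally on $AA^*$. Outside an event of probability $Ce^{-cN}$, it satisfies $\|A\|_F^2/(mN)\in[1/2,2]$ and $\|A\|^2\le9N$. Rescaling $A$ and the signals by reciprocal factors leaves $T$ unchanged. Hence Theorem 2 holds for Gaussian matrices with $K=18$, after enlarging $C$.

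**Fourier matrices.** Assumption (A1) allows $A=\mathcal{PF}U$ for any mask $\mathcal P$, where $\mathcal F$ is the Fourier matrix with unimodular entries. The factor $U$ cannot be dropped. Sample $m=N/2$ frequencies uniformly, and let $x$ be the constant image with value $\rho\sigma Z/\sqrt N$, where $Z\sim\mathcal{CN}(0,1)$. With probability $1/2$ the zero frequency is missed. Then $\hat x=0$, $\mu\to1$, and $T_j$ is asymptotically $\mathcal{CN}(0,1+\rho^2/2)$. For large $\rho$, the coverage is thus at most about $1/2$.

## B Proofs

We integrate by parts on the unitary group. Derivatives of posterior averages involve inner products of posterior samples, and Lemma 1 lets us replace these by $\|\hat\varepsilon\|^2$ and $\|A^*\hat\varepsilon\|^2$. The result is Stein's equation for $T$, up to a posterior covariance that a second integration by parts removes.

### B.1 Notation

Divide $A$ and $A_0$ by $\sqrt m$, divide $b$ and $\varepsilon$ by $\sigma$, and multiply all signals, as well as $W$ and $R$, by $\sqrt m/\sigma$. The noise is now $\mathcal{CN}(0,I)$. With $H=A^*A$,
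$$\operatorname{tr}H=N,\qquad\|H\|\le KN/m,\qquad(\mathbb E\|x\|^t)^{1/t}\le\rho\sqrt{tm},\qquad\|u\|\le\beta .$$

Given $(x,A,b)$, let the *replicas* $x^1,x^2,\dots$ be independent samples from the posterior in (3), and let $\langle\cdot\rangle$ average over them. We omit the index in averages over a single replica. We write $\operatorname{Cov}(f,f')=\langle ff'\rangle-\langle f\rangle\langle f'\rangle$, without conjugation. For $a,c\ge0$ put
$$\Delta^a=x^0-x^a,\quad\varepsilon^a=b-Ax^a,\quad w^a=A^*\varepsilon^a,\quad p_{ac}=\frac{(w^a)^*w^c}N,\quad q_{ac}=\frac{(\varepsilon^a)^*\varepsilon^c}N,$$
and
$$g=\langle w\rangle=A^*\hat\varepsilon,\quad p=\frac{\|g\|^2}N,\quad q=\frac{\|\hat\varepsilon\|^2}N,\quad s=1-\frac mN+q,\quad Y=sg-p\langle\Delta\rangle .$$
Then $p=\langle p_{12}\rangle$ and $q=\langle q_{12}\rangle$. When $p>0$,
$$\mu=s/p,\qquad T=Y/\sqrt{sp},\qquad W=\mu w^0,\qquad R=(Y-sw^0)/p. \tag{4}$$

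All of these are functions of $(x,A,b,x^1,x^2,\dots)$. Let $\mathbb P_\circ$ be the *reference law*, under which $b=Ax+\text{noise}$ while $x^0$ still denotes $x+u(x)$. Under $\mathbb P_\circ$, the vectors $x,x^1,x^2,\dots$ are i.i.d. given $(A,b)$. In particular, for $a\ge1$, the vector $\varepsilon^a$ is $\mathcal{CN}(0,I)$ and independent of $(A,x^a)$.

Put $\Lambda_0=2kK\rho e^{\beta^2}\log N$. From now on $\Lambda$ denotes an absolute power of $\Lambda_0$, which may change from line to line. With exponents $C_t$ depending only on $t$, call a variable $X$

- *tame* if $\|X\|_{L^t(\mathbb P_\circ)}\le\Lambda_0^{C_t}$ for all $1\le t<\infty$;
- *small* if $\|X\|_{L^t(\mathbb P_\circ)}\le\Lambda_0^{C_t}m^{-1/4}$ for all $1\le t<2$.

We write $X\approx X'$ if $X-X'$ is small. Both classes are preserved by averaging over replicas. By Hölder's inequality, a product of tame variables is tame, and a tame variable times a small one is small.

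We may assume $12K\beta^2\le m$, since otherwise $\Lambda_0^4\ge m$ and Theorem 2 is trivial. Then, under the true law,
$$\mathbb E|X|\le\Lambda m^{-1/4}\quad\text{for every small }X. \tag{5}$$
To see this, note that $d\mathbb P/d\mathbb P_\circ=\exp(2\operatorname{Re}(Au)^*(b-Ax)-u^*Hu)$ has third moment $\mathbb Ee^{6u^*Hu}$. Let $H_0=A_0^*A_0$ and $\eta\sim\mathcal{CN}(0,I_N)$. Given $x$, the variable $u^*Hu$ is distributed as the conditional expectation of $\|u\|^2\eta^*H_0\eta/N$ given $\eta/\|\eta\|$. By Jensen's inequality, the third moment is at most $\det(I-6\beta^2H_0/N)^{-1}\le e^{12\beta^2}$. Hölder's inequality now gives (5).

### B.2 Concentration of overlaps

**Lemma 1.** *Let $b=y+\varepsilon$, where $y$ is any random vector and $\varepsilon\sim\mathcal{CN}(0,I)$ is independent of $y$. Let $\varepsilon^1,\varepsilon^2$ be independent samples from the law of $\varepsilon$ given $b$, and let $\hat\varepsilon=\mathbb E[\varepsilon\mid b]$. For every deterministic $B\succeq0$,*
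$$\mathbb E\big|(\varepsilon^1)^*B\varepsilon^2-\hat\varepsilon^*B\hat\varepsilon\big|^2\le C\|B\|_F\operatorname{tr}B .$$

*Proof.* Pass to real coordinates and rescale, so that the noise is $z\sim\mathcal N(0,I)$. The real and imaginary parts of the form are multiples of $(z^1)^{\mathsf T}Gz^2$, where $G=B^{1/2}OB^{1/2}$ and the orthogonal map $O$ is the identity or multiplication by $-\mathrm i$.

Let $\hat z=\mathbb E[z\mid b]$, and let $\Omega$ be the covariance matrix of $z$ given $b$. Differentiating the posterior mean shows that $\hat z(b)$ has Jacobian $L=I-\Omega$. Both $\hat z$ and $L$ have finite moments of all orders, by Jensen's inequality. Put $\Theta=B^{1/2}LB^{1/2}$ and $\omega=\|B\|_F\operatorname{tr}B\ge\|B\|_F^2$.

Let $V(b)$ and $\phi(b)$ be smooth, with values and first derivatives having all moments. Stein's formula and its second-order version (Bellec and Zhang, 2021), applied conditionally on $y$, state that
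$$\mathbb E[(z^{\mathsf T}V-\nabla\!\cdot\! V)\phi]=\mathbb E[V^{\mathsf T}\nabla\phi],\qquad\mathbb E(z^{\mathsf T}V-\nabla\!\cdot\! V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).$$
With $\chi=\hat z^{\mathsf T}V-\nabla\!\cdot\! V$, conditioning on $b$ turns the second identity into
$$\mathbb E[V^{\mathsf T}\Omega V]+\mathbb E\chi^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big). \tag{6}$$

First take $V=B\hat z$ and $\phi=\hat z^{\mathsf T}B\hat z$. Then $\chi=\mathbb E[z^{\mathsf T}Bz\mid b]-\operatorname{tr}B$, so $\mathbb E\chi^2\le2\|B\|_F^2$. Also $\mathbb E\phi^2\le3(\operatorname{tr}B)^2$. Since $\nabla\phi=2LV$, the first identity gives $\mathbb E[\chi\phi]=2\mathbb E[V^{\mathsf T}LV]$. Hence (6) yields
$$\mathbb E\|\Theta\|_F^2=\mathbb E\chi^2-\mathbb E[V^{\mathsf T}LV]=\mathbb E\chi^2-\tfrac12\mathbb E[\chi\phi]\le4\omega .$$

Next take $V=G\hat z$ or $V=G^{\mathsf T}\hat z$. Then $\operatorname{tr}((\nabla V)^2)\le\|\Theta\|_F^2$ and $\mathbb E\|V\|^2\le\|G\|_F^2\le\omega$. So (6) gives $\mathbb E[V^{\mathsf T}\Omega V]\le5\omega$. Finally,
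$$\operatorname{Var}\big((z^1)^{\mathsf T}Gz^2\mid b\big)=\operatorname{tr}(G^{\mathsf T}\Omega G\Omega)+(G\hat z)^{\mathsf T}\Omega\, G\hat z+(G^{\mathsf T}\hat z)^{\mathsf T}\Omega\, G^{\mathsf T}\hat z .$$
The trace is at most $\|B-\Theta\|_F^2$, whose mean is at most $10\omega$. The expected conditional variance is therefore at most $20\omega$. ∎

**Lemma 2.** *Let $a,c\ge0$.*

*(i) The variables $\max_{i,l}|H_{il}|$, $\|\Delta^a\|_\infty$, $\|w^a\|_\infty$, $p_{ac}$ and $q_{ac}$ are tame. For $a\ge1$, so is $\frac mN\|Hw^a\|_\infty$.*

*(ii) For $a\ne c$ we have $p_{ac}\approx p$ and $q_{ac}\approx q$. Moreover, $p_{11}\approx1$ and $q_{11}\approx m/N$.*

*(iii) For some $c_0=\Lambda_0^{-C}$, the indicator of $\{(p,s)\notin[c_0,2]^2\}$ is small. In the large-system regime with $u=0$, the variables $p,s,1/p,1/s$ are bounded in probability.*

*Proof.* We work under $\mathbb P_\circ$.

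(i) For a unit vector $v$, the variable $v^*(H-I)v$ has the law of $\eta^*(H_0-I)\eta/\|\eta\|^2$, and this ratio is independent of $\|\eta\|$. The numerator is a centered Gaussian quadratic form with variance $\|H_0-I\|_F^2\le KN^2/m$. Gaussian hypercontractivity and polarization give, for unit vectors $v,v'$,
$$\|v^*(H-I)v'\|_{L^t}\le2t\sqrt{K/m}\qquad(t\ge2). \tag{7}$$
We control maxima by using moments of order $t+\log N$. Conditioning on $x$, we see that $\max|H_{il}|$, $\|(H-I)x\|_\infty$, $\|Hu\|_\infty$ and $u^*Hu$ are tame.

For $a\ge1$ and given $A$, the vectors $w^a$ and $Hw^a$ are centered Gaussian with covariances $H$ and $H^3$. Since $(H^3)_{ii}\le\|H\|^2H_{ii}$, their bounds follow. The bound on $w^0=A^*(b-Ax)-Hu$ follows as well.

The vector $x-A^*b=(I-H)x-A^*(b-Ax)$ has tame maximum norm, and $x^a-A^*b$ has the same law for $a\geq1$. This bounds $\Delta^a$.

For $a\ge1$, the variables $p_{aa}$ and $q_{aa}$ are Gaussian quadratic forms with matrices $B=AA^*/N$ and $B=I/N$. In both cases
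$$\operatorname{tr}B\le1,\qquad\|B\|_F^2\le K/m, \tag{8}$$
so they are tame. The index $0$ differs from a replica by the shifts $Au$ and $Hu$, which satisfy
$$\|Au\|^2/N\le u^*Hu/m,\qquad\|Hu\|^2/N\le K\,u^*Hu/m. \tag{9}$$
The Cauchy–Schwarz inequality completes (i).

(ii) The claims on $p_{11}$ and $q_{11}$ follow from their means and (8). For distinct $a,c\ge1$, apply Lemma 1 conditionally on $A$ and use (8). For the index $0$, use that $x$ is distributed as a further replica, together with (9).

(iii) We have $(A^*b)^*w^1/N=p_{11}+(x^1)^*Hw^1/N$. The last term has second moment $\mathbb E[x^*H^3x]/N^2\le2K^2\rho^2/m$. Averaging over $x^1$ gives $(A^*b)^*g/N\approx1$. Thus, outside an event with small indicator,
$$|(A^*b)^*g|/N\ge\tfrac12,\qquad p\le\langle p_{11}\rangle\le2,\qquad s\le1-\tfrac mN+\langle q_{11}\rangle\le2 .$$
The first inequality implies $p\ge m/(4K\|b\|^2)$. Moreover, $s$ is a convex combination of $1$ and $\|\hat\varepsilon\|^2/m\ge p/K$, so $s\ge\min(1,p/K)$.

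By (7), the $L^t$ norm of $\|b\|^2/m$ is at most $CK\rho^2t^2$ for $t\ge2$. Markov's inequality with $t=2\log m$ proves the first claim, and with $t=2$ it proves the second. ∎

### B.3 Integration by parts on the unitary group

Fix $j\in J(x)$. Holding $x$ and $\varepsilon^0$ fixed, regard every quantity as a function of $A$, with $b=Ax^0+\varepsilon^0$. Define the Wirtinger derivatives
$$\partial_l\Phi=\frac{\partial}{\partial\xi}\,\Phi\Big(A\exp\big(\xi e_le_j^*-\bar\xi e_je_l^*\big)\Big)\Big|_{\xi=0},$$
so that $\partial_lA=Ae_le_j^*$ and $\partial_lA^*=-e_le_j^*A^*$. Put
$$D_y\Phi=\frac1N\sum_{l=1}^Ny_l\,\partial_l\Phi,\qquad\operatorname{div}V=\frac1N\sum_{l=1}^N\partial_lV_l .$$
Under the true law, $U$ is Haar distributed and independent of $(x,\varepsilon^0)$. Hence
$$\mathbb E[\Phi\operatorname{div}V+D_V\Phi]=0 \tag{10}$$
whenever $\Phi$ and $V$ are continuously differentiable in $U$ and the integrand is integrable. Differentiation under the posterior integrals below is justified because the group is compact and $\mathbb Q$ has all moments.

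For fixed replicas, $\varepsilon^a=\varepsilon^0+A\Delta^a$. The product rule gives
$$\begin{aligned}
N D_yw^a&=-w^a_j\,y+\Delta^a_j\,Hy,\\
N D_y(w^a)^*&=\big((w^a)^*y\big)e_j^*-\big((\Delta^a)^*y\big)e_j^*H,\\
N D_y\big((\varepsilon^a)^*\varepsilon^c\big)&=\big((w^a)^*y\big)\Delta^c_j-\big((\Delta^a)^*y\big)w^c_j .
\end{aligned} \tag{11}$$
Since $(\Delta^a)^*w^c/N=q_{ac}-q_{0c}$, Lemma 2 shows that, for $a,c\ge1$,
$$\ell_{ac}:=D_{w^c}\|\varepsilon^a\|^2=p_{ac}\Delta^a_j-(q_{ac}-q_{0c})w^a_j\approx\begin{cases}p\,\Delta^a_j,&a\ne c,\\ \Delta^a_j-(1-s)w^a_j,&a=c.\end{cases} \tag{12}$$
The posterior weights are proportional to $e^{-\|\varepsilon^a\|^2}$. So for a function $G$ of the first $n$ replicas,
$$\partial_l\langle G\rangle=\langle\partial_lG\rangle-\sum_{a=1}^n\big\langle(G-\langle G\rangle)\,\partial_l\|\varepsilon^a\|^2\big\rangle. \tag{13}$$

An *observable* is a function $f(x,x')$ that does not involve $A$, grows at most linearly in $x'$, and has $f^a=f(x,x^a)$ tame. Examples are $\Delta_i$ and $\bar\Delta_i$. Abbreviate $D=D_{w^3}$. For a function $\Phi$ of $(x,A,b)$, averaging $D\Phi$ over $x^3$ gives $D_g\Phi$.

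**Lemma 3.** *For $i\in J$ and every observable $f$,*
$$Dp\approx Ds\approx Dw^0_i\approx0,\qquad D\bar w^0_i\approx p\,\delta_{ij}, \tag{14}$$
$$\begin{aligned}D\langle f\rangle&\approx-p\operatorname{Cov}(f,\Delta_j),\\ D\langle w_if\rangle&\approx-p\operatorname{Cov}(w_if,\Delta_j),\\ D\langle\bar w_if\rangle&\approx p\,\delta_{ij}\langle f\rangle-p\operatorname{Cov}(\bar w_if,\Delta_j),\end{aligned} \tag{15}$$
$$\operatorname{div}\langle wf\rangle\approx-s\langle w_jf\rangle+p\langle\Delta_j\rangle\langle f\rangle. \tag{16}$$
*In particular, $\operatorname{div}g\approx-Y_j$.*

*Proof.* By (11) and Lemma 2, for $a\in\{0,1\}$,
$$Dw^a_i\approx0,\qquad D\bar w^a_i=p_{a3}\delta_{ij}-(q_{a3}-q_{03})H_{ji}\approx p\,\delta_{ij}.$$
The case $a=0$ gives the claims on $w^0$. The case $a=1$, together with (13) and $\ell_{13}\approx p\Delta^1_j$, gives (15).

Again by (11),
$$Dp_{12}=\frac{(w^1)^*Hw^3}{N^2}\Delta^2_j-(q_{13}-q_{03})\frac{(Hw^2)_j}N,\qquad Dq_{12}=\frac{p_{13}\Delta^2_j-(q_{13}-q_{03})w^2_j}N .$$
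Both are small, since $|(w^1)^*Hw^3|/N^2\le(K/m)\sqrt{p_{11}p_{33}}$. By (13), $Dp$ is the average over $x^1,x^2$ of $Dp_{12}-(p_{12}-p)(\ell_{13}+\ell_{23})$, which is small. The same argument applies to $Ds=Dq$.

Finally, $\partial_lw^1_l=-w^1_j+H_{ll}\Delta^1_j$ and $\operatorname{tr}H=N$. So (13) and (12) give
$$\operatorname{div}\langle wf\rangle=\big\langle f^1(\Delta^1_j-w^1_j-\ell_{11}+\ell_{21})\big\rangle\approx\big\langle f^1(-sw^1_j+p\Delta^2_j)\big\rangle.\qquad∎$$

Call a function $\Phi$ of $(x,A,b)$ *regular* if it is tame and continuously differentiable in $U$, and if for every $j\in J$ each of $D\Phi$ and $D\bar\Phi$ equals, up to a small term, a tame variable that does not depend on $x^3$.

By Lemma 3, the variables $p$, $s$, $w^0_i$, $\langle f\rangle$, $\langle w_if\rangle$ and their conjugates are regular. By the chain rule, a $C^1$ function of $O(k)$ regular variables is regular if its value and gradient at those variables are tame. The function may also depend on $x$. Define
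$$\Gamma_j(f)=s\operatorname{Cov}(w_j,f)-p\operatorname{Cov}(\Delta_j,f).$$

**Lemma 4.** *For $j\in J$, every observable $f$ and every regular $\Phi$,*
$$|\mathbb E[\Phi\,\Gamma_j(f)]|\le\Lambda m^{-1/4}.$$
*In particular, $\mathbb E|\Gamma_j(f)|^2\le\Lambda m^{-1/4}$ uniformly over observables with $|f|\le1$.*

*Proof.* Apply (10) to $V=\langle wf\rangle-g\langle f\rangle=\langle(f^3-\langle f\rangle)w^3\rangle$. By (15) and (16),
$$\operatorname{div}V=\operatorname{div}\langle wf\rangle-\langle f\rangle\operatorname{div}g-D_g\langle f\rangle\approx-\Gamma_j(f).$$
By regularity, $D_V\Phi=\langle(f^3-\langle f\rangle)D\Phi\rangle\approx0$. The first claim follows from (5).

If $|f|\le1$, then $\Delta_jf$ is also an observable. Hence $\Gamma_j(f)$ is regular, and we may take $\Phi=\overline{\Gamma_j(f)}$. ∎

### B.4 Proof of Theorem 2

We prove a slightly stronger form of (a), which is needed for Theorem 4. Let $\psi:\mathbb C^k\times\mathbb R\to\mathbb R$ be $C^2$, with partial derivatives of orders $0,1,2$ bounded by one. We claim that
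$$\big|\mathbb E\big[(F(x,T_J)-F(x,Z))\,\psi(R_J,\mu)\big]\big|\le\Lambda m^{-1/4}. \tag{17}$$

*Step 1: Stein's equation.* Choose a smooth cutoff $\kappa(p,s)\in[0,1]$ that equals one on $[c_0,2]^2$, is supported in $[c_0/2,3]^2$, and has first and second derivatives $O(c_0^{-2})$. By Lemma 2, $1-\kappa$ is small.

Let $\phi(x,\cdot):\mathbb C^k\to\mathbb C$ be smooth, with derivatives of orders $0,1,2$ bounded by one. Using (4), write
$$\Phi=\frac{\kappa(p,s)}{\sqrt{sp}}\,\phi(x,T_J)\,\psi(R_J,\mu)=\Psi(Y_J,w^0_J,p,s).$$
The derivatives of $\Psi$ up to order two are bounded by $\Lambda(1+\|Y_J\|+\|w_J^0\|)^2$. So $\Phi$ and the first partial derivatives of $\Psi$ are regular. For $i,j\in J$, Lemma 3 gives
$$D_gY_i\approx-p\,\Gamma_i(\Delta_j),\qquad D_g\bar Y_i\approx sp\,\delta_{ij}-p\,\overline{\Gamma_i(\bar\Delta_j)} .$$

Apply (10) with $V=g$, and expand $D_g\Phi$ by the chain rule. Each term containing $\Gamma_i$ or its conjugate has a regular coefficient. Lemma 4, applied at pixel $i$, bounds its expectation by $\Lambda m^{-1/4}$. Using (14) and (5), we are left with
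$$\Big|\mathbb E\Big[Y_j\Psi-\Big(sp\frac{\partial}{\partial\bar Y_j}+p\frac{\partial}{\partial\bar w^0_j}\Big)\Psi\Big]\Big|\le\Lambda m^{-1/4}.$$
By (4), the operator in parentheses annihilates $p$, $s$, $R_i$, $\bar R_i$ and $T_i$, and it sends $\bar T_i$ to $\sqrt{sp}\,\delta_{ij}$. Therefore
$$\Big|\mathbb E\Big[\kappa\,\psi(R_J,\mu)\Big(T_j\phi(x,T_J)-\frac{\partial\phi}{\partial\bar z_j}(x,T_J)\Big)\Big]\Big|\le\Lambda m^{-1/4}. \tag{18}$$

*Step 2: smoothing.* Let $F_t(x,z)=\mathbb E_ZF(x,e^{-t}z+\sqrt{1-e^{-2t}}Z)$. This Ornstein–Uhlenbeck flow satisfies
$$\frac{d}{dt}F_t=2\operatorname{Re}\sum_{j\in J}\Big(\frac{\partial}{\partial\bar z_j}-z_j\Big)\frac{\partial F_t}{\partial z_j}.$$
Since $F$ is $1$-Lipschitz, the derivatives of $F_t$ of orders $1,2,3$ are at most $Ce^{-t}/(1-e^{-2t})$. This bound has integral $O(\log m)$ over $t\ge1/m$. Apply (18) to $\partial F_t/\partial z_j$ and integrate over this range.

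The result is (17) with the additional weight $\kappa$ and with $F_{1/m}(x,T_J)$ in place of $F(x,T_J)$. Now $|F_t(x,z)-F(x,z)|\le t\|z\|+\sqrt{2kt}$, the variable $\kappa\|T_J\|$ is tame, and $1-\kappa$ is small. This proves (17), and $\psi=1$ gives (a).

*Step 3: coverage.* Let $k\le2$, and let $\mathcal D$ be the disc about $0$ of radius $\sqrt{\log(1/\alpha)}$, so that $\mathbb P(Z\in\mathcal D^k)=(1-\alpha)^k$. The modulus of a $\mathcal{CN}(0,1)$ variable has a bounded density. Hence the indicator of $\mathcal D^k$ lies between two $C/\delta$-Lipschitz functions with values in $[0,1]$ whose Gaussian means differ by at most $C\delta$.

Apply (a) to each of them, multiplied by an arbitrary sign depending on $x$, and take $\delta=m^{-1/8}$. This gives
$$\mathbb E\big|\mathbb P(T_J\in\mathcal D^k\mid x)-(1-\alpha)^k\big|\le\Lambda m^{-1/8}. \tag{19}$$
For (b), let $J(x)$ be a pixel attaining the maximum.

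For (c), expand the square as an average over two independent uniform pixels of $S(x)$. They coincide with probability $\mathbb E|S|^{-1}$. For distinct pixels, condition on the auxiliary randomness that selects them, and apply (19) with $k=1$ and $k=2$. ∎

### B.5 Proof of Theorem 3

Since $\Lambda=m^{o(1)}$, the coverage claim follows from Theorem 2(b).

For the lower bound, draw $\zeta\sim\mathcal{CN}(0,\beta)$ independently, so that $\mathbb P(|\zeta|>\beta)=e^{-\beta}\to0$. Let $\mathbb P'$ be the resulting mixture of the laws $\mathbb P_\zeta$, and let $\mathbb Q'$ be the law of $x+\zeta e_j$. For large $m$, $\mathbb Q'$ satisfies (A2) with $2\rho$. So Lemmas 2 and 4 apply to $\mathbb Q'$, without anomaly, under $\mathbb P'$.

Primes denote objects built from $\mathbb Q'$, whose posterior we lift to the pair $(x,\zeta)$. The target is $\theta=x_j+\zeta$. All limits below are in $\mathbb P'$-probability. By (7), $H_{jj}\to1$.

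*Step 1: the posterior of $\theta$ is close to $\mathcal{CN}(\langle\theta\rangle',\mu')$ in total variation.* Given $(x,A,b)$, the variable $\zeta$ has density proportional to
$$\exp\big(-|\zeta|^2/\beta-\|b-Ax-\zeta Ae_j\|^2\big).$$
This is a Gaussian density with variance $(H_{jj}+1/\beta)^{-1}$. Its logarithmic derivative in $\bar\zeta$ is $w'_j-\zeta/\beta$, where $w'=A^*(b-Ax-\zeta Ae_j)$.

Let $f_\xi=e^{\mathrm i\operatorname{Re}(\bar\xi\theta)}$. Integrating by parts in $\zeta$, against $f_\xi$ and against $1$, gives
$$\operatorname{Cov}'(w'_j,f_\xi)=\beta^{-1}\operatorname{Cov}'(\zeta,f_\xi)-\tfrac{\mathrm i\xi}2\langle f_\xi\rangle' .$$
Also $\operatorname{Cov}'(\Delta'_j,f_\xi)=-\operatorname{Cov}'(\theta,f_\xi)$. By the definition of $\Gamma'_j$,
$$\operatorname{Cov}'(\theta,f_\xi)=\tfrac{\mathrm i\xi}2\mu'\langle f_\xi\rangle'+\frac{\Gamma'_j(f_\xi)}{p'}-\frac{\mu'}\beta\operatorname{Cov}'(\zeta,f_\xi). \tag{20}$$

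Let $\varphi(\xi)$ be the posterior characteristic function of $\theta-\langle\theta\rangle'$. Differentiate $\varphi(t\xi)$ in $t$, and use (20) at $t\xi$ and its conjugate at $-t\xi$. The main terms sum to $-\frac12\mu't|\xi|^2\varphi(t\xi)$. Solving the resulting linear differential equation gives
$$\big|\varphi(\xi)-e^{-\mu'|\xi|^2/4}\big|\le\frac{|\xi|}{p'}\int_{-1}^1|\Gamma'_j(f_{t\xi})|\,dt+\frac{2|\xi|\mu'\langle|\zeta|\rangle'}\beta .$$
The right side tends to zero by Lemma 4, Lemma 2(iii) and $\mathbb E'\langle|\zeta|\rangle'\le\sqrt\beta$.

Conditional Gaussianity of $\zeta$ also gives $|\varphi(\xi)|\le\exp(-|\xi|^2/(4H_{jj}+4/\beta))$. Since $1/\mu'$ is bounded in probability, dominated convergence shows that $\int|\varphi(\xi)-e^{-\mu'|\xi|^2/4}|\,d\xi\to0$. By Fourier inversion, the two densities are uniformly close. Since $\mu'$ is bounded in probability, they are also close in $L^1$.

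*Step 2: $\mu'/\mu\to1$.* Let $(x^a,\zeta^a)$, $a=1,2$, be samples from the lifted posterior, and let $w^a=A^*(b-Ax^a)$. Relative to the unprimed reference law, the law of $(A,b,x^1,x^2)$ has density $\lambda^1\lambda^2/\langle\lambda\rangle$, where
$$\lambda^a=\mathbb E_{\zeta\sim\mathcal{CN}(0,\beta)}\exp\big(2\operatorname{Re}(\bar\zeta w^a_j)-|\zeta|^2H_{jj}\big)\le\exp\big(|w^a_j|^2/H_{jj}\big).$$
Under $\mathbb P'$, the variable $w^a_j$ is distributed as $(A^*\varepsilon)_j+\zeta H_{jj}=O_{\mathbb P'}(\sqrt\beta)$. Also $\mathbb E'\langle\lambda\rangle^{-1}=1$. So the density is at most $m^{1/8}$ with $\mathbb P'$-probability tending to one.

By Lemma 1 and (8), the event $|p_{12}-p|+|q_{12}-q|>m^{-1/8}$ has reference probability $O(m^{-1/4})$. Its $\mathbb P'$-probability therefore tends to zero.

The primed overlaps arise by replacing $\varepsilon^a$ with $\varepsilon^a-\zeta^aAe_j$. As in (9), this changes $p_{12}$ and $q_{12}$ by $O_{\mathbb P'}(\sqrt{\beta/m})$. Lemma 2 for $\mathbb Q'$ now gives $p-p'\to0$ and $s-s'\to0$, and hence $\mu'/\mu\to1$.

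*Step 3: comparison of areas.* A set of area $v$ has probability at most $1-e^{-v/(\pi\mu')}$ under a circular Gaussian law of variance $\mu'$. Let $X=\operatorname{area}(\tilde C)/\operatorname{area}(C_j(\alpha))$, where the denominator equals $\pi\mu\log(1/\alpha)$. Steps 1 and 2 give
$$\alpha+o(1)\ge\mathbb P'(\theta\notin\tilde C)\ge\mathbb E'\alpha^{X\mu/\mu'}-o(1)=\mathbb E'\alpha^X-o(1).$$
The last step uses that $\sup_{y\ge0}|\alpha^{cy}-\alpha^y|\to0$ as $c\to1$.

Conditioning on $|\zeta|\le\beta$ and applying Jensen's inequality bounds the right side below by $\alpha^{\sup_{|\zeta|\le\beta}\mathbb E_\zeta X}-o(1)$. Since $\alpha<1$, the claim follows. ∎

### B.6 Proof of Theorem 4

Let $J$ be an independent, uniformly random pair of distinct pixels. The vector $w^0=U^*A_0^*\varepsilon$ is unitarily invariant, and $\|w^0\|^2/N\to1$. So the empirical distribution of its entries converges in probability to $\mathcal{CN}(0,1)$. Consequently, $w^0_J$ is asymptotically $\mathcal{CN}(0,I_2)$ and independent of $\mu$.

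By (4), $R_J=\sqrt\mu\,T_J-\mu w^0_J$. By Lemma 2(iii) and Theorem 2, the triple $(T_J,R_J,\mu)$ is tight in $\mathbb C^2\times\mathbb C^2\times(0,\infty)$. Let $(T_*,R_*,\mu_*)$ be a subsequential limit.

By (17), $T_*$ is $\mathcal{CN}(0,I_2)$ and independent of $(R_*,\mu_*)$. By the first paragraph, $\sqrt{\mu_*}\,T_*-R_*$ is $\mathcal{CN}(0,\mu_*^2I_2)$ given $\mu_*$. Dividing conditional characteristic functions gives
$$\mathbb E\big[e^{\mathrm i\operatorname{Re}(\xi^*R_*)}\mid\mu_*\big]=e^{-(\mu_*^2-\mu_*)\|\xi\|^2/4}.$$
The left side has modulus at most one, so $\mu_*\ge1$ almost surely. This proves the first claim.

It also shows that, given $\mu_*$, the two pairs $(\sqrt{\mu_*}\,T_{*,j},R_{*,j})$ are independent and have the law stated in the theorem. Let $F_0(\mu)$ denote the Gaussian expectation there. The second moment of the difference in the theorem equals
$$\mathbb E\prod_{j\in J}\big(F(\sqrt\mu\,T_j,R_j)-F_0(\mu)\big)+O(1/N).$$
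This tends to zero along every convergent subsequence, and hence along the whole sequence. ∎

### B.7 Proof of Theorem 5

By orthogonality of the conditional expectation, the excess risk equals $\mathbb E\|\tilde x-\hat x\|^2$. In the normalization of Section B.1 it is $o(N)$, and $\|H\|=O(1)$. So replacing $\hat x$ by $\tilde x$ changes $\hat\varepsilon$ and $g$ by $o_{\mathbb P}(\sqrt N)$ in norm.

Lemma 2(iii) then gives $\tilde\mu/\mu\to1$ and $\|\tilde x^u-\hat x^u\|^2=o_{\mathbb P}(N)$. Since $1/\mu$ is bounded in probability, for each $\delta>0$ at most $o_{\mathbb P}(N)$ centers move by more than $\delta\sqrt\mu$.

Fix $0<\alpha_-<\alpha<\alpha_+<1$. As $|S|\ge cN$, the new hit rate lies between $h_S(\alpha_+)-o_{\mathbb P}(1)$ and $h_S(\alpha_-)+o_{\mathbb P}(1)$. Apply Theorem 2(c), and let $\alpha_\pm\to\alpha$. ∎
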